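# Throughput in Hierarchical Graph Partitioning: A Threshold at Height log\* n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When communicating tasks are pinned to the cores of a hierarchical machine, a core that receives more work than it can process drops the excess. The known algorithms for hierarchical graph partitioning keep the communication cost within $O(\log n)$ of the optimum, but may overload cores by a factor of about $h$, the height of the hierarchy. They therefore promise only that about a $1/h$ fraction of the demand is served. We ask how much of the demand an efficient algorithm really has to give up.

The answer is governed by the ratio of $h$ to $\log^* n$. For fixed $\epsilon>0$ and $h\le\log^* n-O(1)$, we serve a $1-\epsilon$ fraction of the demand of any feasible instance in polynomial time, at $O(\log n)$ times the optimal cost. At height $\log^* n+O(1)$ this becomes NP-hard for some absolute constant $\epsilon$, even on weighted trees and even if the cost may be $2^n$ times the optimum. For every fixed $\tau\ge1$, the best fraction that randomized polynomial time can guarantee at heights up to $\tau\log^* n$ is $\Theta(1/\tau)$, unless NP = RP.

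**Keywords:** Approximation algorithms; Graph partitioning; Hardness of approximation

## 1. INTRODUCTION

A stream processing system runs a graph of tasks on cores that are grouped into sockets, servers and racks. Tasks that exchange much data should be close together, but an oversubscribed core falls behind and loses data. Hajiaghayi, Johnson, Khani and Saha [8] introduced *hierarchical graph partitioning* (HGP) to model this tension.

The machine is an explicitly given rooted tree $H$ of height $h$, whose $k$ leaves are the cores. The root is at level 0. Every Level-$j$ node has $\mathrm{DEG}^{(j)}$ children and $\mathrm{CP}^{(j)}$ cores below it. The levels have cost multipliers $cm(0)\ge\dots\ge cm(h)\ge0$. The tasks are the $n$ vertices of a graph $G=(V,E)$ with demands $0<d(v)\le1$ and edge weights $w$. An *assignment* $p$ maps tasks to cores and costs

$$c(p)=\sum_{uv\in E}w(uv)\cdot cm\big(\mathrm{LCA}(p(u),p(v))\big),$$

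where LCA is the level of the lowest common ancestor. The *load* of a core is the demand assigned to it. An assignment is *feasible* if all loads are at most 1. We consider only instances that have a feasible assignment, and OPT is the least cost of one.

Unless P = NP, feasibility cannot be combined with any finite cost ratio in polynomial time [2]. Earlier work therefore bounds the load of the worst core. The amount of lost data is a different quantity: one overloaded core among a million loses almost nothing. We study the *throughput*

$$\mathrm{thr}(p)=\frac1{d(V)}\sum_{\text{cores }l}\min\{1,\mathrm{load}(l)\}.$$

*How much throughput can an efficient algorithm guarantee while keeping the cost close to OPT?*

### 1.1 Related Works

For constant $h$, the algorithm of [8] has cost $O(\log n)\cdot\mathrm{OPT}$ and maximum load $(1+\epsilon)(h+1)$. Räcke and Stotz [16] improved the load to $(1+\epsilon)h$, in polynomial time for every height. Maximum load $\beta$ implies throughput at least $1/\beta$. The best published throughput guarantee that we know of is thus $1/((1+\epsilon)h)$, and we are not aware of work that studies the throughput of HGP directly. Papp, Anegg and Yzelman [14] consider hierarchical costs for hypergraphs.

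For balanced partitioning, where $h=1$, Andreev and Räcke [2] and Feldmann and Foschini [7] achieve load $1+\epsilon$ on every core. This cannot extend to $h=2$. With unit demands and multipliers $(1,0,0)$, loads below 2 would give a perfectly balanced partition, which has no finite approximation unless P = NP [2].

We borrow several tools. Our signatures iterate the configuration method of Hochbaum and Shmoys [10], in the spirit of the vector scheduling scheme of Chekuri and Khanna [3]. Rounding the counters of a dynamic program over a shallow decomposition follows Lampis [11]; see [9] for approximate dynamic programs for balanced partitioning. The analysis behind Theorem 2 iterates the $1-1/e$ bound familiar from welfare maximization (see [5]). Our reduction starts from the coloring game of [6] and uses its symmetry as in [4]. It shortens names by repeated polynomial evaluation, as in Linial's color reduction [13].

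### 1.2 Results and Techniques

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^* n$ be the least $i$ with $\mathrm{tow}(i)\ge n$. We write poly for a polynomial of absolute degree in the input length.

**Theorem 1** *For $0<\epsilon\le1$, each of the following can be computed in time $\mathrm{tow}(h+\log^*(1/\epsilon)+O(1))\cdot\mathrm{poly}$, with cost $O(\log n)\cdot\mathrm{OPT}$.*

1. *An assignment with throughput at least $1-\epsilon$, in which at most $\epsilon k$ cores have load above $1+\epsilon$ and none has load above $(1+\epsilon)(h+1)$.*
2. *An assignment with all loads at most $1+\epsilon$, to a regular hierarchy that is obtained from $H$ by increasing degrees and has at most $(1+\epsilon)k$ cores.*

For fixed $\epsilon$ the time is polynomial up to height $\log^* n-O(1)$. When $h$ is also fixed, we can lower the worst load to the $(1+\epsilon)h$ of [16] (Remark 1).

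For taller hierarchies, let $\pi_0=1$ and $\pi_{t+1}=1-e^{-\pi_t}$. Since $1-e^{-x}\ge x/(1+x)$, we have $\pi_t\ge1/(t+1)$.

**Theorem 2** *For every fixed integer $t\ge1$ and fixed $\epsilon>0$ there are a constant $c$ and a randomized polynomial-time algorithm that, when $h\le(t+1)(\log^* n-c)$, returns an assignment with cost $O(\log n)\cdot\mathrm{OPT}$ and expected throughput at least $\pi_t-\epsilon$.*

Both the threshold and the rate of decay are tight.

**Theorem 3** *There are absolute constants $\epsilon_0,C>0$, and for every fixed integer $t\ge1$ a constant $c_t$, with the following property. Unless P = NP, no polynomial-time algorithm achieves cost at most $2^n\cdot\mathrm{OPT}$ and throughput above $\min\{1-\epsilon_0,\,C/t\}$ on all instances with $h\le t\log^* n+c_t$. This holds even if $G$ is a tree with unit demands. Weights and multipliers are written in binary.*

The proof is a gap reduction, so a randomized algorithm cannot beat this throughput in expectation by a constant margin unless NP = RP. Taking $t=\lfloor\tau\rfloor$ in Theorem 2 and, for $\tau>1$, taking $t=\lceil\tau\rceil-1$ in Theorem 3 gives the bound $\Theta(1/\tau)$. The case $t=1$ also shows that the tower in Theorem 1 is necessary: for $\epsilon<\epsilon_0$, time $\mathrm{tow}(h-c_1-1)\cdot\mathrm{poly}$ would imply P = NP. We do not determine the constant in $\Theta(1/\tau)$, or the answer when $h/\log^* n$ is unbounded.

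The algorithm of [8] describes a cluster of tasks by its total demand, which does not reveal how its subclusters will pack. We describe it by a histogram of the rounded descriptions of its subclusters. This costs one exponential per level, so we can see about $\log^* n$ levels ahead. For Theorem 2 we cut $H$ into blocks of that depth and join the blocks by random automorphisms.

For Theorem 3, note that the load along a random root-to-leaf path is a martingale. We build a stage of $\log^* n+O(1)$ levels that can be balanced perfectly if a given graph is 3-colorable. If the graph is far from 3-colorable, the stage forces the load to fluctuate, with variance roughly proportional to its value. Over $t$ stages the load then dies out like a critical branching process.

## 2. PRELIMINARY

Subtracting $cm(h)$ from all multipliers lowers all costs equally, so we assume $cm(h)=0$ [8, Lemma 1]. Then $cm(\mathrm{LCA}(\cdot,\cdot))$ is a pseudometric on the cores. All norms are $\ell_1$ norms, and $x_+=\max\{x,0\}$ coordinatewise.

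**Definition 1** *A* nesting *is a sequence of partitions $\mathcal S^{(0)}=\{V\},\mathcal S^{(1)},\dots,\mathcal S^{(h)}$ of $V$, each refining the previous one. A member $C$ of $\mathcal S^{(j)}$ is a* Level-$j$ cluster. *Its* size *is $d(C)/\mathrm{CP}^{(j)}$, and its* children *are the Level-$(j+1)$ clusters inside it. An assignment* respects *the nesting if it puts each Level-$j$ cluster below a single Level-$j$ node, which then* holds *the cluster.*

The load of a node is the total size of the clusters it holds. It equals the average load of the node's children. Hence the loads $L_0,\dots,L_h$ along a uniformly random root-to-leaf path form a martingale, and

$$\mathrm{thr}(p)=\mathbb E\min\{1,L_h\}/L_0.\tag{1}$$

A *labeling* of a tree $T$ is a map $\lambda:E(T)\to\{0,\dots,h\}$, with cost $\sum_e w(e)\,cm(\lambda(e))$. It defines a nesting whose Level-$j$ clusters are the components formed by the edges with $\lambda(e)\ge j$.

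**Observation 1** *An assignment that respects the nesting of $\lambda$ costs no more than $\lambda$. Every assignment $p$ respects the nesting of $\lambda(uv)=\mathrm{LCA}(p(u),p(v))$, and this labeling has cost $c(p)$.*

## 3. HGP ON TREES

In this section the task graph is a tree $T$ on $n\ge2$ vertices, and some demands may be zero.

**Theorem 4** *On trees, Theorems 1 and 2 hold with cost at most OPT.*

We first design an approximate test of whether clusters can be packed. We then find the cheapest labeling that passes the test, and finally turn it into an assignment. Assume that $1/\epsilon\ge2$ is an integer.

A *block* is an interval $[a,b]$ of levels, and its *depth* is $b-a$. All blocks will have depth at most $g$. Within a block, the clusters of level $b-i$ have *rank* $i$, and $D_i=\mathrm{DEG}^{(b-i)}$. The clusters of level $a$ are its *top clusters*.

**Definition 2** *A set of rank-0 clusters* fits *if its total size is at most 1. For $i\ge1$, a set of rank-$i$ clusters fits if the children of its members can be split into at most $D_i$ sets that fit.* Almost fitting *is defined in the same way, with $1+\epsilon$ in place of 1 and $\lfloor(1+2^{-i}\epsilon)D_i\rfloor$ in place of $D_i$.*

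### 3.1 Signatures

Let $\rho_i=2^{-i}\epsilon/4$. For each rank we define a dimension $m_i$, a number $\Lambda_i\ge2$, and a finite set $F_i\subset\mathbb R_{\ge0}^{m_i}$ of vectors of norm at most $\Lambda_i-1$. The *excess* of $y\ge0$ is

$$\mathrm{ex}_i(y)=\min_{f\in F_i}\|(y-f)_+\|.$$

It is monotone and 1-Lipschitz, and $\mathrm{ex}_i(y)\le1$ implies $\|y\|\le\Lambda_i$.

Start with $m_0=1$, $F_0=\{1\}$ and $\Lambda_0=2$. Given rank $i$, let $\delta=\rho_i/(10\Lambda_i)$. Let $R$ be the set of nonnegative unit vectors in $\mathbb R^{m_i}$ whose entries are multiples of $1/\lceil m_i/\delta\rceil$. Every nonnegative unit vector is within $\delta$ of $R$. Let $\theta=\rho_i/(10|R|)$. For each $r\in R$ create

- one *small class*, with representative $\theta r$;
- one *large class* for each integer $s\ge0$ with $\theta(1+\delta)^s\le\Lambda_i$, with representative $\theta(1+\delta)^sr$.

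The classes are the $m_{i+1}$ coordinates of the next rank. Let $P:\mathbb R^{m_{i+1}}\to\mathbb R^{m_i}$ be the linear map sending the basis vector of each class to its representative.

For $x\ge0$ with $0<\|x\|\le\Lambda_i$, we define a code $e(x)\in\mathbb R^{m_{i+1}}$. Take the $r\in R$ nearest to $x/\|x\|$, breaking ties by a fixed rule. If $\|x\|<\theta$, then $e(x)$ is $\|x\|/\theta$ times the basis vector of the small class of $r$. Otherwise it is the basis vector of the large class of $r$ with the greatest $\theta(1+\delta)^s\le\|x\|$. In both cases

$$\|x-Pe(x)\|\le2\delta\|x\|,\qquad \|x\|\le(1+\delta)\|Pe(x)\|.\tag{2}$$

A *configuration* is a vector $c\in\mathbb Z_{\ge0}^{m_{i+1}}$ with $\mathrm{ex}_i(Pc)\le2\rho_i$. It satisfies $\|c\|\le\|Pc\|/\theta\le\Lambda_i/\theta$. We let $F_{i+1}$ be the set of averages of $D_{i+1}$ configurations, and set $\Lambda_{i+1}=\Lambda_i/\theta+1$.

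**Definition 3** *Let $\zeta=\min_{i\le g}\rho_i/(2\Lambda_i)$. A* signature *of a cluster $C$ is any vector $x(C)$ with $\bar x(C)\le x(C)\le(1+\zeta)\bar x(C)$, where*

$$\bar x(C)=\mathrm{size}(C)+\frac{\zeta|C|}{n}\ \text{ at rank }0,\qquad \bar x(C)=\frac1{D_i}\sum_{C'\text{ child of }C}e(x(C'))\ \text{ at rank }i\ge1.$$

*A rank-$i$ cluster* passes *if $\mathrm{ex}_i(x(C))\le\rho_i$. Signatures are chosen from the bottom up, and a cluster gets one only if all its children pass.*

For a set $\mathcal A$ of clusters write $x(\mathcal A)=\sum_{C\in\mathcal A}x(C)$. The next two lemmas hold for every choice of signatures.

**Lemma 1** *If a set $\mathcal A$ of rank-$i$ clusters fits, then its members pass and $\mathrm{ex}_i(x(\mathcal A))\le\rho_i$.*

PROOF. At rank 0 we have $x(\mathcal A)\le(1+\zeta)^2\le1+\rho_0$. Let $\mathcal A$ have rank $i+1$, and split its children into sets $\mathcal A_1,\dots,\mathcal A_D$ that fit, where $D=D_{i+1}$. By induction the children pass and $\mathrm{ex}_i(x(\mathcal A_j))\le\rho_i$.

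Obtain $c_j$ by rounding each coordinate of $\sum_{C\in\mathcal A_j}e(x(C))$ up to an integer. Only the small classes are affected, so (2) gives

$$\|Pc_j-x(\mathcal A_j)\|\le2\delta\Lambda_i+\theta|R|\le\rho_i.$$

Hence each $c_j$ is a configuration, and their average $f$ lies in $F_{i+1}$. Since $x(\mathcal A)\le(1+\zeta)f$, the excess of $x(\mathcal A)$ is at most $\zeta\Lambda_{i+1}\le\rho_{i+1}$. At every rank, the members pass by monotonicity. □

**Lemma 2** *If the members of a set $\mathcal A$ of rank-$i$ clusters pass and $\mathrm{ex}_i(x(\mathcal A))\le4\rho_i$, then $\mathcal A$ almost fits.*

PROOF. At rank 0 the total size is at most $1+4\rho_0=1+\epsilon$. Let $\mathcal A$ have rank $i+1$, and let $D=D_{i+1}$. There are configurations $c_1,\dots,c_D$ and a vector $u\ge0$ with $\|u\|\le2^{-(i+1)}\epsilon$ such that the codes of the children of $\mathcal A$ sum to at most $\sum_jc_j+Du$. We form sets $\mathcal A_1,\dots,\mathcal A_D$ one class $\kappa$ at a time.

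If $\kappa$ is large, give $\mathcal A_j$ up to $c_j(\kappa)$ children of that class. Over all large classes, at most $\lfloor2^{-(i+1)}\epsilon D\rfloor$ children are left over. Each becomes an additional set on its own. It passes, so it almost fits by induction.

If $\kappa$ is small, add children of that class to $\mathcal A_j$ until their codes sum to at least $c_j(\kappa)+1$ or none remain. Since $u(\kappa)\le1$, all are placed. No set receives more than $c_j(\kappa)+2$.

Let $y=\sum_{C\in\mathcal A_j}Pe(x(C))$. Then $y\le Pc_j+2\theta\sum_{r\in R}r$, so $\mathrm{ex}_i(y)\le2.2\rho_i$ and $\|y\|\le\Lambda_i$. By (2), $\|x(\mathcal A_j)-y\|\le4\delta\Lambda_i=0.4\rho_i$. Thus $\mathrm{ex}_i(x(\mathcal A_j))\le4\rho_i$, and $\mathcal A_j$ almost fits by induction. □

**Running time.** Let $N_i=\max\{m_i,\Lambda_i,1/\rho_i\}$. At rank $i$ we have $1/\delta\le10N_i^2$ and $|R|\le(10N_i^3+2)^{N_i}$. Therefore $N_{i+1}\le2^{\alpha N_i^2}$ for an absolute constant $\alpha\ge1$. The numbers $U_i=4\alpha N_i^2$ satisfy $U_{i+1}\le2^{U_i}$, so

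$$N:=\max_{i\le g}N_i\le\mathrm{tow}(g+\log^*(1/\epsilon)+O(1)).$$

Each rank has at most $(N+1)^N$ candidate configurations. Testing a bound on $\mathrm{ex}_{i+1}(y)$ is a mixed integer program with one integer variable for the multiplicity of each configuration. Lenstra's algorithm [12] solves such a program with $q$ integer variables in time $2^{q^{O(1)}}$ times a polynomial in its length. We can therefore list the configurations rank by rank, run the tests, and find the splits of Lemma 2 in time $\mathrm{tow}(g+\log^*(1/\epsilon)+O(1))\cdot\mathrm{poly}$.

### 3.2 Dynamic Programming

Divide $[0,h]$ into $t+1$ blocks of depth at most $g$, where $t\ge0$ is fixed and consecutive blocks share one level.

**Lemma 3** *In time $\mathrm{tow}(g+\log^*(1/\epsilon)+O_t(1))\cdot\mathrm{poly}$ we can find a labeling of cost at most OPT in which every top cluster of every block, taken alone, almost fits.*

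PROOF. A *piece* is a subtree of $T$ with at most two *boundary* vertices, meaning vertices incident to edges outside it. By the top tree theorem [1], we can compute a binary tree of pieces with $J=O(\log n)$ layers. Its root is $T$, its leaves are the edges of $T$, and each internal piece is the union of its two children, which share exactly one vertex.

Fix a labeling. It defines clusters within each piece. Call such a cluster *open* if it contains a boundary vertex, and *closed* otherwise. A closed cluster is also a cluster of $T$.

The *state* of a piece records the least label on the path between its boundary vertices, if it has two. This determines which open clusters coincide. The state also stores a counter for each open cluster and each block containing its level. At rank 0 the counter accumulates $d(v)/\mathrm{CP}^{(b)}+\zeta/n$ over the non-boundary vertices $v$ of the cluster. At rank $i\ge1$ it accumulates $e(x(C'))/D_i$ over the closed children $C'$.

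The state of a piece is computed from those of its children as follows. For a single edge we start at step 2 with zero counters.

1. At each level, unite the two clusters containing the shared vertex and add their counters.
2. For each vertex that stops being a boundary vertex, add its terms to the rank-0 counters.
3. Process the newly closed clusters from level $h$ to level 0. In each block, take the counter as the signature. Reject if the cluster does not pass. Otherwise add its term to its parent's counter, unless it is a top cluster.
4. Round each nonzero entry of the remaining counters up to an integer power of $1+\zeta/(2J)$.

Since $(1+\zeta/(2J))^J\le1+\zeta$, the signatures satisfy Definition 3. We keep the cheapest labeling for each piece and each state, and so find the cheapest labeling that is never rejected.

In the labeling of an optimal assignment, every top cluster fits. By Lemma 1 this labeling is not rejected, so ours costs at most OPT. By Lemma 2, our top clusters almost fit.

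It remains to count states. Rank-0 entries are zero or at least $\zeta/n$, and $\|e(x)\|\ge\min\{1,\|x\|\}$. By induction on the rank, all nonzero entries lie in $[\zeta/(nk),4n]$. An entry thus has $(N\ln(nk))^{O(1)}$ possible values, and a state has $O(hN)$ entries. The inequality $(\ln y)^s\le s!\,y$ bounds the number of states by $2^{(hN)^{O(1)}}nk$. As $h\le(t+1)N$, enumerating pairs of states takes the claimed time. □

### 3.3 Building the Assignment

Let $\sigma=(1+\epsilon)e^\epsilon$. Since $\prod_{i\ge1}(1+2^{-i}\epsilon)\le e^\epsilon$, every set that almost fits has total size at most $\sigma$.

**Lemma 4** *Let $C$ be a top cluster of the block $[a,b]$ that almost fits. We can place its descendants of levels up to $b$ below a Level-$a$ node, respecting the nesting, and mark some of its rank-0 clusters as* retained, *so that the following hold.*

1. *The retained clusters carry at least a $1-\epsilon$ fraction of $d(C)$.*
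2. *Every Level-$b$ node has retained load at most $1+\epsilon$ and other load at most $(b-a+\epsilon)\sigma$.*

PROOF. Follow the splits from the top down. At a node of rank $i$, give the $D_i$ heaviest sets of the split to its children. *Evict* the clusters of the other sets, together with their descendants. This removes at most a $2^{-i}\epsilon$ fraction of the remaining demand. Retaining whatever is never evicted gives the first claim and the bound $1+\epsilon$.

The same node must also distribute the newly evicted clusters and the children of the evicted clusters it holds. Give them one at a time to the child with the least evicted load. The newly evicted sets raise the average evicted load by at most $2^{-i}\epsilon\sigma$. Every cluster has size at most $\sigma$, so no child exceeds the average by more than $\sigma$. Summing over the ranks gives the last bound. □

PROOF OF THEOREM 4. All assignments below respect the labeling of Lemma 3, so they cost at most OPT.

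For Theorem 1, use the single block $[0,h]$. The splits showing that $V$ almost fits assign the tasks, with loads at most $1+\epsilon$, to the hierarchy with degrees $\lfloor(1+2^{-i}\epsilon)D_i\rfloor$. That hierarchy has at most $e^\epsilon k$ cores.

In $H$ itself, Lemma 4 gives maximum load at most $(h+1+\epsilon)\sigma$ and throughput at least $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. The total load in excess of capacity is then at most $2\epsilon k$, so at most $2\epsilon k/\beta$ cores have load above $1+\beta$. Running the algorithm with accuracy $1/\lceil10/\epsilon^2\rceil$ proves Theorem 1 for trees.

For Theorem 2, use $t+1$ blocks of depth at most $\log^* n-c$, numbered $0,\dots,t$ from the top. For a large enough constant $c$, Lemma 3 takes polynomial time. Apply Lemma 4 to every top cluster, and compose each placement with an independent, uniformly random automorphism of the block's subtree. Going from the top down, these placements define an assignment.

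Let $d'(v)=d(v)/(1+\epsilon)$ if $v$ is retained in every block, and $d'(v)=0$ otherwise. Then $d'(V)\ge(1-(t+2)\epsilon)d(V)$. Let $Y_s$ be the $d'$-load at the last level of block $s$ on a random path. We have $Y_0\le1$ and $\mathbb EY_0=d'(V)/k$.

For $s\ge1$, condition on the path and on the blocks above block $s$. Then $Y_s$ is a sum of independent variables $X_C\in[0,1]$, one for each top cluster on the path, and their means sum to $Y_{s-1}$. By convexity, $e^{-\pi X}\le1-(1-e^{-\pi})X$ on $[0,1]$. Under this conditioning we therefore get, for every $\pi\ge0$,

$$\mathbb E\,e^{-\pi Y_s}\le e^{-(1-e^{-\pi})Y_{s-1}},\qquad \mathbb E\min\{1,Y_s\}\ge1-\prod_C(1-\mathbb EX_C)\ge1-e^{-Y_{s-1}}.$$

Apply the second bound for $s=t$ and the first for $s=t-1,\dots,1$. This gives

$$\mathbb E\min\{1,Y_t\}\ge\mathbb E\big[1-e^{-\pi_{t-1}Y_0}\big]\ge\pi_t\,\mathbb EY_0 .$$

By (1), the expected throughput is at least $\pi_t-(t+2)\epsilon$. Rescaling $\epsilon$ finishes the proof. □

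**Remark 1** For fixed $h$ and $\epsilon$, the load $(1+\epsilon)(h+1)$ in Theorem 1 can be lowered to $(1+\epsilon)h$ in polynomial time. Leave the large-class entries of the Level-0 counter unrounded; each has at most $n+1$ values. In the test of $V$, also require that $(x(V)-f)_+$ vanish on the large classes. The proof of Lemma 1 shows that the optimal labeling still passes. Lemma 2 now creates no additional sets at the root, which saves one term $\sigma$ in Lemma 4.

## 4. HGP ON ARBITRARY GRAPHS

As in [8], we reduce to trees. A *decomposition tree* $T$ of $G$ has leaf set $V$. Each node $x$ is mapped to a vertex $m(x)$ of $G$, with $m$ the identity on leaves. Each edge $e=xy$ is mapped to a path $P_e$ from $m(x)$ to $m(y)$. Its weight $w_T(e)$ is the total weight of the edges of $G$ whose endpoints it separates.

**Theorem 5 (Räcke [15])** *For a connected graph $G$, one can compute in polynomial time a distribution over polynomially many decomposition trees such that every edge $f$ of $G$ satisfies $\mathbb E_T\sum_{e:f\in P_e}w_T(e)\le O(\log n)\,w(f)$.*

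If $G$ is disconnected, we sample the trees of its components with one shared random number and join them by edges of weight zero.

PROOF OF THEOREMS 1 AND 2. Give the internal nodes of each tree demand zero. If $p^*$ is optimal for $G$, then $p^*\circ m$ is feasible for $T$. By the triangle inequality along the paths $P_e$ and Theorem 5, its expected cost is $O(\log n)\cdot\mathrm{OPT}$. So some tree has an optimum at most this large.

Conversely, restrict any assignment of $T$ to the leaves. By the triangle inequality along tree paths and the definition of $w_T$, its cost in $G$ is at most its cost in $T$. The loads do not change. We run Lemma 3 on every tree, take the cheapest labeling, and continue as in Section 3.3. □

## 5. HARDNESS

Theorem 3 follows from a statement about nestings alone.

**Theorem 6** *Fix $t\ge1$. Given a hierarchy of height $h\le t\log^* n+c_t$ and a nesting of $n=k$ unit tasks whose Level-$h$ clusters are singletons, it is NP-hard to distinguish two cases.*

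- *YES: some feasible assignment respects the nesting.*
- *NO: every assignment that respects it has throughput at most $\min\{1-\epsilon_0,C/t\}$.*

PROOF OF THEOREM 3. Let $W=n2^n$. Set $cm(j)=W^{-j}$ for $j<h$ and $cm(h)=0$. For each Level-$j$ cluster with $j<h$, choose one task from each child and join the chosen tasks by a path with edge weights $W^j$. The result is a tree.

An assignment that respects the nesting pays at most 1 per edge. One that splits a Level-$j$ cluster pays at least $W^jcm(j-1)=W$. In the YES case $\mathrm{OPT}<n$, so the algorithm must return an assignment that respects the nesting and has high throughput. In the NO case no such assignment exists. □

### 5.1 The Construction

Set

$$M=4t,\qquad b_0=128M,\qquad A=2^{b_0},\qquad Q=24M,\qquad \eta=\frac1{16MQ^A}.$$

We use the following game on a 5-regular graph $G_0$. The questions are the $\ell$-tuples of edges, forming a set $U$, and the $\ell$-tuples of vertices, forming a set $U'$. The biregular relation $\Gamma\subseteq U\times U'$ consists of the pairs that are incident in every coordinate. An answer $\alpha$ to $u\in U$ properly 3-colors each of its edges separately, so there are $6^\ell$ answers. An answer $\gamma$ to $u'\in U'$ is one of the $3^\ell$ tuples of colors. A pair $(u,u')\in\Gamma$ is satisfied if $\alpha|_{u'}=\gamma$.

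By [6] and parallel repetition [17], there is a constant $\ell=\ell(M)$ for which it is NP-hard to distinguish the following cases (see [4, Section 2]).

- YES: $G_0$ is 3-colorable.
- NO: every choice of one answer per question satisfies at most a $1/(1024M^2)$ fraction of $\Gamma$.

The hierarchy and the nesting consist of $t$ identical *stages*. A stage begins and ends with clusters of size 1, called *packets*. The Level-0 cluster is a packet, and the packets at level $h$ are the unit tasks. In between we use clusters of size $1/2$, called *atoms*. An atom is either *idle* or *live*, and a live atom has a sign and a *name*. A stage has five parts, each with its own degrees in $H$.

**1. Choice** (degree $6^\ell$). The children of a packet are *items*. There is one item $(u,\alpha)$ of size $1/(2|U|)$ for every $u\in U$ and answer $\alpha$. There are $2^\ell$ items $(u',\gamma)$ of size $1/(2|U'|)$ for every $u'\in U'$ and answer $\gamma$.

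**2. Spreading** (degree $D=2|\Gamma||U||U'|$). The children of an item $(u,\alpha)$ are positive atoms:

- $|U||U'|$ atoms named $(u,u',\alpha|_{u'})$ for every $u'$ with $(u,u')\in\Gamma$;
- $|\Gamma|$ atoms named $(u,u')$ for every $u'\in U'$.

Symmetrically, an item $(u',\gamma)$ has $|U||U'|$ negative atoms named $(u,u',\gamma)$ for every $u$ with $(u,u')\in\Gamma$, and $|\Gamma|$ negative atoms named $(u,u')$ for every $u\in U$.

**3. Hashing.** Let $b$ be the base-2 logarithm of the current number of names, rounded up. While $b\ge b_0$, add a level whose degree $q$ is the power of two in $[b^2,2b^2)$. Identify the names $a$ with distinct polynomials $f_a$ of degree below $b$ over $\mathbb F_q$. An atom named $a$ has $q$ children. They are atoms of the same sign, named $(x,f_a(x))$ for $x\in\mathbb F_q$. When the loop ends, identify the names with numbers in $\{1,\dots,A\}$.

**4. Probing.** Repeat the following two-level *probe* $1/(8\eta)$ times.

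- The first level has degree $Q^A$. Each atom has $Q^A$ children, called *buds*. A bud with *offset* $\xi$ has size $1/2+\xi$. A live atom with sign $\pm$ and name $a$ has $Q^{A-a}$ *rare* buds with $\xi=\pm\eta(Q^a-1)$. Its other buds have $\xi=\mp\eta$. Buds of idle atoms have $\xi=0$.
- The second level has degree $1/\eta$. A bud has $(1+2\xi)/\eta$ atoms as children. If its parent is live, $(1-2|\xi|)/\eta$ of them are live, with the parent's sign and name. All other atoms are idle.

**5. Closing** (degree 2). Each atom has a single child, which is a packet.

In each part, the stated size of a cluster is the total size of its children divided by the degree. The stated sizes are therefore the true ones, and $n=k$.

A hashing level replaces $b$ by at most $4\log_2b+2$. For $b\ge128$ this at least halves $b$, and it replaces $b/8$ by at most $\log_2(b/8)$. There are initially at most $n$ names, so a stage has at most $\log^* n$ hashing levels. Their degrees multiply to at most $2^{\sum b}$, which is polynomial in $|G_0|$. All other parts have $O_t(1)$ levels. Thus $n$ is polynomial in $|G_0|$ and $h\le t\log^* n+c_t$.

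**Lemma 5** *In the YES case, a feasible assignment respects the nesting.*

PROOF. We show that a node holding one packet can give one packet to each of its descendants at the end of the stage.

Take a proper coloring of $G_0$ and permute the three colors independently in each of the $\ell$ coordinates. This yields $6^\ell$ choices of answers that satisfy all of $\Gamma$. Together they use each $(u,\alpha)$ once and each $(u',\gamma)$ exactly $2^\ell$ times. Give each child the items of one choice.

The atoms of those items form $D$ *opposite pairs*, that is, pairs with equal names and different signs. Give one pair to each node of the next level. Hashing turns an opposite pair into one opposite pair per child.

In a probe, the buds of an opposite pair can be matched so that each child gets offsets $\xi$ and $-\xi$. These two buds have $2/\eta$ atoms in total, which split into opposite pairs and idle pairs, one per child. An idle pair likewise yields one idle pair per node. Closing turns each pair into one packet per child. □

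### 5.2 One Stage

From now on assume the NO case, and fix an assignment that respects the nesting. For a node at a level of atoms, let $z(a)$ be the number of positive atoms named $a$ that it holds, minus the number of negative ones. We first show that $z$ is large on average. We then show that probes convert $\|z\|$ into fluctuations of the load.

**Lemma 6** *If a node at a level of items has load $L\le M$, then the vector $z$ of a random child satisfies $\|\mathbb Ez\|\ge L/11$.*

PROOF. Let $y(u,\alpha)$ and $y(u',\gamma)$ count the items held by the node, and let $y(u)$ and $y(u')$ be their sums over the answers. Then $\mathbb E_uy(u)+\mathbb E_{u'}y(u')=2L$. Put $y_{uu'}(\gamma)=\sum_{\alpha|_{u'}=\gamma}y(u,\alpha)$. We have $\|\mathbb Ez\|=(I_1+I_2)/2$, where

$$I_1=\mathbb E_{\Gamma}\sum_\gamma|y_{uu'}(\gamma)-y(u',\gamma)|,\qquad I_2=\mathbb E_{U\times U'}|y(u)-y(u')|.$$

Also $I_1=2L-2\omega$, where $\omega=\mathbb E_\Gamma\sum_\gamma\min\{y_{uu'}(\gamma),y(u',\gamma)\}$.

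Call a question *heavy* if its count exceeds $8L$. Since $\mathbb E_{u'}y(u')\le2L$, we have $I_2\ge\frac34\mathbb E_u[y(u)\mathbf 1_{u\text{ heavy}}]$, and likewise for $U'$. Pairs with a heavy question therefore contribute at most $\frac83I_2$ to $\omega$.

Answer every other question uniformly from its at most $8L$ answers with positive count, or arbitrarily if there are none. A pair of such questions that contributes to $\omega$ contributes at most $8L$, and is satisfied with probability at least $(8L)^{-2}$. These pairs therefore contribute at most $(8L)^3/(1024M^2)\le L/2$ in total.

It follows that $I_1+\frac{16}3I_2\ge L$, and so $\|\mathbb Ez\|\ge3L/32\ge L/11$. □

Fix $B$ with $4\le B\le M$, and follow a random path down from a node at which a stage begins. The path is *calm* at level $j$ if all its loads so far are at most $B$. Let $\chi_j$ be the indicator of this event, and define

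$$\mu_j=\mathbb E[L_j\chi_j],\qquad \Phi(x)=\big((B+1-x)_+\big)^2,\qquad \phi_j=\mathbb E\,\Phi(L_j).$$

Since $\Phi$ is convex, $\phi_j$ is nondecreasing. For $j<j'$, the martingale property gives

$$\mu_j-\mu_{j'}=\mathbb E[L_{j'}(\chi_j-\chi_{j'})]\ge0.\tag{3}$$

**Lemma 7** *Let $\mu,\phi$ and $\mu',\phi'$ be the values at the first and last level of any stage on the path. Then $\phi'-\phi\ge\mu/3000-2(\mu-\mu')$.*

PROOF. At a level of atoms let $Z_j=\mathbb E[\|z_j\|\chi_j]$. Write $\mathbb E_j$ for expectation given the node at level $j$. Since $\|z_{j'}\|\le2L_{j'}$, Jensen's inequality and (3) give

$$Z_{j'}\ge\mathbb E\big[\|\mathbb E_jz_{j'}\|\,\chi_j\big]-2(\mu_j-\mu_{j'}).\tag{4}$$

*The imbalance persists.* Consider a hashing level that starts at a calm node. At most $2M$ names occur there, and two of their polynomials agree on at most a $1/b$ fraction of $\mathbb F_q$. Each name thus avoids collisions for all but a $2M/b$ fraction of the points $x$. Hence $\|\mathbb E_jz_{j+1}\|\ge(1-2M/b)\|z_j\|$. As $b$ at least halves each time and is at least $b_0$, these factors multiply to at least $1/2$.

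In a probe, the buds of a live atom have average $|\xi|$ at most $2\eta$, and this average depends only on the name. Hence $\|\mathbb E_jz_{j+2}\|\ge(1-4\eta)\|z_j\|$. Over all probes, these factors also multiply to at least $1/2$.

Starting from Lemma 6 and applying (4) repeatedly, we find that at the first level $j$ of every probe

$$Z_j\ge\mu/44-2(\mu-\mu').\tag{5}$$

*The offsets do not cancel.* Consider a calm node at level $j+1$. Buds have size at least $1/4$, so it holds at most $4M$ of them. Give each bud the sign and name of its parent. Let $r(a)$ be the signed count of rare buds named $a$, and let $r_0$ be the signed count of all buds of live atoms. The total offset is

$$\Xi=\eta\Big(\sum_aQ^ar(a)-r_0\Big),\qquad |\Xi|\le4M\eta Q^A=\tfrac14 .$$

If $r\ne0$, let $a^*$ be the largest name with $r(a^*)\ne0$. The other terms in the parentheses have total absolute value at most $8MQ^{a^*-1}=Q^{a^*}/3$. Therefore

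$$|\Xi|\ge\frac\eta2\sum_aQ^a|r(a)|,\tag{6}$$

which also holds when $r=0$.

*Offsets force fluctuation.* The load $L_{j+1}$ is at distance $|\Xi|$ from $\frac12\mathbb Z$, whereas $L_{j+2}\in\frac12\mathbb Z$. Apply Jensen's inequality to the piecewise linear interpolation of $\Phi$ at the points of $\frac12\mathbb Z$. Since $\Phi$ is a monic quadratic on $[0,B+1]$, we get

$$\mathbb E_{j+1}\Phi(L_{j+2})-\Phi(L_{j+1})\ge|\Xi|\big(\tfrac12-|\Xi|\big)\ge|\Xi|/4 .$$

At nodes that are not calm, the left side is nonnegative. Moreover $\mathbb E_jr(a)=Q^{-a}z_j(a)$ and $\sum_a|r(a)|\le4L_{j+1}$. Using (6) and (3),

$$\phi_{j+2}-\phi_{j+1}\ge\frac\eta8\Big(Z_j-4Q^A(\mu_j-\mu_{j+1})\Big)\ge\frac\eta8Z_j-(\mu_j-\mu_{j+1}).$$

Summing over the $1/(8\eta)$ probes and using (5) gives

$$\phi'-\phi\ge\frac1{64}\Big(\frac\mu{44}-2(\mu-\mu')\Big)-(\mu-\mu')\ge\frac{\mu}{3000}-2(\mu-\mu').\qquad\square$$

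### 5.3 Many Stages

Let $\kappa=144000$.

**Lemma 8** *Let $1\le K\le t$ be an integer. Start at a node of load $\lambda$ at which a stage begins, and let $L$ be the load on a random path $\kappa K$ stages later. Then $\mathbb E\min\{1,L/K\}\le\min\{1,\lambda/(2K)\}$.*

PROOF. Take $B=4K$ and sum Lemma 7 over the $\kappa K$ stages. In total, $\phi$ rises by at most $\Phi(0)-\Phi(\lambda)\le2(B+1)\lambda$, and $\mu$ falls by at most $\lambda$. Since $\mu$ is nonincreasing, its final value $\mu'$ satisfies

$$\kappa K\mu'/3000\le(2B+4)\lambda\le12K\lambda .$$

So $\mu'\le\lambda/4$. By the maximal inequality for nonnegative martingales, the path fails to stay calm with probability at most $\lambda/B$. Hence $\mathbb E\min\{K,L\}\le K\lambda/B+\mu'\le\lambda/2$. □

PROOF OF THEOREM 6. Lemma 5 covers the YES case. In the NO case, recall that $L_0=1$, so the throughput is $\mathbb E\min\{1,L_h\}$.

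Let $s\ge0$ be the largest integer with $\kappa(2^s-1)\le t$. Apply Lemma 8 with $K=1$ to the last $\kappa$ stages, with $K=2$ to the preceding $2\kappa$ stages, and so on up to $K=2^{s-1}$. Every level has mean load 1, so

$$\mathbb E\min\{1,L_h\}\le2^{-s}\le2\kappa/t .$$

This gives $C=2\kappa$.

For the other bound, apply Lemma 7 to the first stage with $B=4$, so that $\mu=1$. Let $L$ be the load at the end of that stage, and let $\beta=\mathbb E(1-L)_+=\mathbb E(L-1)_+$. The function $\Phi$ is nonincreasing and 10-Lipschitz on $[0,\infty)$, so $\phi'-\phi\le10\beta$.

By optional stopping, the path fails to stay calm with probability at most $(\mu-\mu')/4$. Averaging $L-1$ over this event and using (3) gives $\beta\ge\frac34(\mu-\mu')$. Lemma 7 now yields $(10+\frac83)\beta\ge1/3000$, so $\beta\ge1/38000$. By concavity, the throughput is at most $\mathbb E\min\{1,L\}=1-\beta$. We may take $\epsilon_0=1/38000$. □
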